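# Honest Uncertainty Quantification under Shrinkage Priors in Ultra High-dimensional Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior contraction rate does not say whether credible sets contain the truth. We study coverage under global-local shrinkage priors in Gaussian regression with $n$ observations, $p\ge n$ predictors, $q=o(n)$ responses and $s=o(n/\log p)$ nonzero rows. The design has bounded sparse eigenvalues. The error covariance is unrestricted and has the Jeffreys prior.

Whenever the posterior degrees of freedom pass an observable check, the error of the Bayes estimator is at most a multiple of the posterior spread plus a margin. The squared margin is $O(s\sqrt{q\log p}+s\log p)$, and the multiple is bounded if $q\gtrsim\log p$. Signal sizes are arbitrary. The global parameter may be fixed, estimated or given a hyperprior, subject to a polynomial lower bound.

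Suppose in addition that the design is standard Gaussian, the global parameter is small enough, the signals are polynomially bounded and $sq\log n=o(n)$. Then the resulting set has optimal diameter, up to constants, among all sets that are honest over $\bar s$ rows, for $2s\le\bar s\le p^{1/3}$. Adaptation from $\bar s$ to $s$ is possible exactly when $\bar s\lesssim s\sqrt{1+q/\log p}$. If the squared margin is also negligible relative to the oracle risk, the radius of the ordinary credible ball equals the actual error up to a factor $1+o(1)$.

## 1. Introduction

Studies in genomics and imaging often relate many correlated responses to a much larger number of predictors, few of which matter. The analyst needs an estimate of the coefficient matrix and a reliable statement of its error. A confidence set is *honest* if its coverage holds uniformly over the parameter class. It is *adaptive* if its diameter is of the order of the estimation rate for the unknown sparsity.

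In the frequentist theory these requirements conflict. Li (1989) showed this for nonparametric regression, and Nickl and van de Geer (2013) for sparse regression with one response. Beran and Dümbgen (1998) and Cai and Low (2006) describe the limited adaptation that remains possible for normal means. With many responses, Bellec and Romon (2021) construct confidence ellipsoids for single rows. Tan, Romon and Bellec (2022) estimate the noise covariance and the prediction error when $p\lesssim n$.

On the Bayesian side, van der Pas, Szabó and van der Vaart (2017) prove that inflated horseshoe credible balls cover sparse normal means under an excessive-bias restriction. Belitser and Ghosal (2020) obtain a result of this kind in regression, for an empirical Bayes model-selection prior. For continuous shrinkage priors in regression, the normal approximation of Song and Liang (2017) requires every nonzero coefficient to be large.

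Multivariate global-local priors were introduced by Bai and Ghosh (2018). Zhang and Ghosh (2019) allowed an unknown covariance and proved contraction when $q\lesssim\log p$ and $q^2\log n=o(n)$. They name uncertainty quantification as a reason to study contraction. They also point out that the global parameter in their theory is too small to use in practice. Related work gives a Bernstein–von Mises theorem for multivariate spike-and-slab priors (Ning, Jeong and Ghosal, 2020) and debiased intervals for the multivariate spike-and-slab lasso (Shen and Deshpande, 2022).

We take the coefficient prior of Zhang and Ghosh, with the Jeffreys prior on the covariance, and study coverage directly. Under two-sided sparse eigenvalue bounds we prove the following.

1. The posterior spread and a margin together bound the actual error, provided an observable check is passed (Theorem 1). The proof does not use contraction and allows a data-driven global parameter.
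2. For a sufficiently small global parameter, and under a growth condition on the signal, the spread obeys an oracle inequality (Theorem 2).
3. If in addition the margin is negligible, every credible ball covers after an explicit inflation. For nearly orthogonal designs the usual ball has the right radius to first order (Theorem 3).
4. For Gaussian designs and sparsity at most $p^{1/3}$, no honest procedure can avoid the margin (Theorem 4).

The reason is that a row can be detected at squared signal about $\sqrt{q\log p}+\log p$, while estimating it costs about $q+\log p$. When $q$ is much larger than $\log p$, the rows that the posterior misses contribute little to its error. To our knowledge these are the first coverage results for global-local priors in regression with $p\ge n$ that need no lower bound on the nonzero coefficients.

Section 2 gives the setting and the results on the posterior. Section 3 gives the lower bound and the range of adaptation. Section 4 concludes. Proofs and lemmas are in the Appendix.

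## 2. Posterior Coverage

### 2.1 Problem Setting

The model is
$$Y=XB+\varepsilon\Sigma^{1/2},\tag{1}$$
where $X$ is $n\times p$, $B$ is $p\times q$, and $\varepsilon$ has independent standard normal entries. The rows of $B$ have the prior
$$B_j\mid\tau,\xi,\Sigma\overset{ind}{\sim}N_q(0,\tau\xi_j\Sigma),\qquad \xi_j\overset{iid}{\sim}\pi,\tag{2}$$
and $\Sigma$ has prior density $|\Sigma|^{-(q+1)/2}$. The global parameter $\tau$ is a constant, a function of the data, or a draw from a proper hyperprior. Put
$$M=I+\tau X\operatorname{diag}(\xi)X^T,\quad H=I-M^{-1},\quad d=\operatorname{tr}H,\quad K=Y^TM^{-1}Y.$$
Thus $d$ is the effective degrees of freedom. The marginal likelihood of $(\tau,\xi)$ is proportional to $|M|^{-q/2}|K|^{-n/2}$. Given $(\tau,\xi,Y)$,
$$\Sigma^{-1}\sim\mathrm{Wishart}_q(n,K^{-1}),\qquad XB\overset{d}{=}HY+H^{1/2}N\Sigma^{1/2},\tag{3}$$
with $N$ an independent standard normal matrix. The posterior $\Pi(\cdot\mid Y)$ is proper for almost every $Y$ (Lemma 5).

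### 2.2 Notations

We write $a\lesssim b$ for $a=O(b)$, $a\prec b$ for $a=o(b)$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive semidefinite order is $\preceq$. Constants $c,C$ do not depend on $n$ or on the true parameter.

The true parameter is $(B_0,\Sigma_0)$, with law $P_0$. The set of nonzero rows is $S_0$, of size $s_0$. Define
$$\mu_j=n\|B_{0j}\Sigma_0^{-1/2}\|^2,\qquad \eta=\sqrt{q\log p}+\log p,\qquad \bar q=q+\log p,$$
$$\mathcal H=\sum_j\min(\mu_j,\eta),\qquad \mathcal R=\sum_j\min(\mu_j,\bar q),\qquad \mathcal L=\sum_{j\in S_0}\{q\log(e+\mu_j/q)+\log p\}.$$
Here $\mathcal H$ measures the signal that can escape detection, $\mathcal R$ is the oracle risk, and $\mathcal L$ measures the complexity of $B_0$.

### 2.3 Conditions for Honest Coverage

**Assumption 1** (Dimensions and sparsity). $p\ge n$, and there are integers $\bar p\to\infty$ with $q+\bar p\log p\prec n$ and $s_0\le\bar p/2$.

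**Assumption 2** (Design). For constants $0<\lambda_0\le\lambda_1$, the eigenvalues of $X_S^TX_S/n$ lie in $[\lambda_0,\lambda_1]$ whenever $|S|\le\bar p$. Put $\kappa=\lambda_1/\lambda_0$.

**Assumption 3** (Prior). $\tau\ge p^{-A}$ for a constant $A>0$. The density $\pi$ is positive, $\xi^\nu\pi(\xi)$ is nondecreasing for some $\nu>1$, and $\int_0^\xi\pi\le C\xi\pi(\xi)$ for $\xi\le1$.

**Remark 2.1.** Nothing is assumed about the eigenvalues of the positive definite matrix $\Sigma_0$ or about the sizes of the nonzero rows. The product $s_0q$ may exceed $n$. A standard Gaussian design satisfies Assumption 2 with $\lambda_0,\lambda_1\to1$, with probability tending to one.

**Remark 2.2.** Assumption 3 covers all the mixing densities tabulated by Zhang and Ghosh: Student's $t$, TPBN, horseshoe, NEG, GDP, HIB and horseshoe+. For each, $\xi\pi'(\xi)/\pi(\xi)$ is bounded below. Near zero, each is increasing or is comparable to $\xi^{c-1}$ or $\xi^{-1/2}\log(1/\xi)$.

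Let $\mathcal D=\{d\le\bar p/8\}$. We say that *the check is passed* if $\Pi(\mathcal D\mid Y)\ge1/2$. Let $\mathbb E_*$ be posterior expectation given $\mathcal D$; in a sampler, one discards the other draws. Define
$$\hat d=\mathbb E_*d,\qquad\hat\Omega=\mathbb E_*\Sigma^{-1},\qquad\hat B=\mathbb E_*(B\Sigma^{-1})\hat\Omega^{-1},$$
$$V=\mathbb E_*\|X(B-\hat B)\Sigma^{-1/2}\|_F^2,\qquad \mathrm{Err}=\|X(\hat B-B_0)\hat\Omega^{1/2}\|_F.$$
So $\hat B$ is the Bayes estimator under invariant prediction loss, $V$ is the loss that the posterior expects, and $\mathrm{Err}^2$ is the loss incurred. By (3), $q\hat d\le V$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and put $\delta=\sqrt{(q+\bar p\log p)/n}+1/\bar p$. With $P_0$-probability tending to one, uniformly in $X$, $B_0$ and $\Sigma_0$, the following holds. If the check is passed, then*
$$\mathrm{Err}\le\sqrt{\kappa_nq\hat d}+C\sqrt{\mathcal H},\qquad\kappa_n=\kappa+C(\delta+\eta/q).\tag{4}$$
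*The constant $C$ depends only on $\lambda_0,\lambda_1,A$ and $\pi$.*

For $\bar s\le\bar p/2$, define the ellipsoid
$$\mathcal C(\bar s)=\Big\{B:\|X(B-\hat B)\hat\Omega^{1/2}\|_F\le\sqrt{\kappa_nq\hat d}+C\sqrt{\bar s\eta}\Big\},$$
and let it be the whole space if the check fails. Since $\mathcal H\le s_0\eta$, its coverage tends to one uniformly over all $\Sigma_0$ and all $B_0$ with at most $\bar s$ nonzero rows.

**Remark 2.3.** If $\log p\prec q$, then $\kappa_n\to\kappa$. The posterior standard deviation is then inflated by at most the square root of the sparse condition number, to first order. For $q=1$ the theorem applies to ordinary horseshoe regression, with $\kappa_n\lesssim\log p$.

The proof has three ingredients.

1. The matrix $H$ is an average of least squares projections over a determinantal random subset of mean size $d$. This identity is known; see Leamer and Chamberlain (1976) and Dereziński, Khanna and Mahoney (2020).
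2. We apply the identity to both predictors and responses. This gives a bias–variance decomposition that holds simultaneously for all local scales, in the posterior's own metric.
3. For every data set, the posterior avoids local scales at which the marginal likelihood increases steeply. Combined with the decomposition, this bounds the bias by the posterior variance.

The idea that posterior variance can account for squared bias goes back to Wahba (1983).

### 2.4 Size of the Confidence Set

Now let $\tau$ be a constant or have a hyperprior, with $\tau\le\bar\tau$. Put
$$m=p\int\log(1+n\bar\tau\xi)\,\pi(\xi)\,d\xi .$$

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) If $\mathcal L+qm\prec\bar p$, the check is passed with probability tending to one.*

*(b) There is a constant $u_0$, depending only on $\lambda_0,\lambda_1$, with the following property. If $m\le p^{-u_0}$ and $\mathcal L\prec\bar p\log p$, then $\|\Sigma_0^{1/2}\hat\Omega\Sigma_0^{1/2}-I\|\to0$ in probability. Moreover, with probability tending to one, the check is passed and*
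$$\bar q\hat d+V+\mathrm{Err}^2\le C(\mathcal R+p^{-3}).\tag{5}$$

**Remark 2.4.** For the horseshoe, $m\le2p\sqrt{n\bar\tau}$. So (a) allows any hyperprior supported on $[p^{-A},k^2/(np^2)]$ with $qk\prec\bar p$. For every density in Remark 2.2, the condition on $m$ in (b) holds for $\tau=p^{-A}$ with $A$ large.

**Remark 2.5.** For polynomially bounded signals, $\mathcal L\lesssim s_0(q\log n+\log p)$. The squared rate of Zhang and Ghosh, multiplied by $n$, is of order $s_0(q\log n+\log p)+q^2\log n$. In comparison, $\mathcal R\le s_0(q+\log p)$, and weak rows are charged only their own size.

### 2.5 Ordinary Credible Balls

Let $\hat r_\alpha$ be the posterior $(1-\alpha)$-quantile of $\|X(B-\hat B)\hat\Omega^{1/2}\|_F$. Put
$$\mathcal R_*=\sum_j\frac{q\mu_j}{q+\mu_j}.$$
In an orthogonal design, this is the risk of the best row-wise linear shrinkage rule for an oracle that knows $\Sigma_0$ and every $\mu_j$.

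**Theorem 3.** *Suppose the conditions of Theorem 2(b) hold and $\mathcal H\prec\mathcal R$. Fix $\alpha\in(0,1)$ and $\epsilon>0$.*

*(a) With probability tending to one, $\mathrm{Err}^2\le(\kappa+\epsilon)V$. On the same event, every ball*
$$\{B:\|X(B-\tilde B)\hat\Omega^{1/2}\|_F\le\tilde r\}$$
*of posterior probability at least $1-\alpha$ contains $B_0$ once its radius is multiplied by $\sqrt{1+\kappa+\epsilon}$.*

*(b) If Assumption 2 holds with $\lambda_0,\lambda_1\to1$, then each of $\mathrm{Err}^2$, $V$ and $\hat r_\alpha^2$ equals $(1+o_P(1))\mathcal R_*$.*

In case (b), the ball around $\hat B$ with radius $(1+\epsilon)\hat r_\alpha$ has coverage tending to one. With radius $(1-\epsilon)\hat r_\alpha$, its coverage tends to zero.

**Remark 2.6.** The condition $\mathcal H\prec\mathcal R$ forces $\log p\prec q$. It holds if the fraction of nonzero rows with $\mu_j\ge q$ is of larger order than $\sqrt{\log p/q}$, whatever the sizes of the other rows. When $s_0^2\log p\prec q$, one such row is enough.

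## 3. Limits of Adaptation

In this section $X$ has independent standard normal entries, and probabilities include $X$. Fix $\alpha\in(0,1/2)$. A set $\mathcal C=\mathcal C(X,Y)$ is *$\bar s$-honest* if
$$\liminf_n\ \inf_{s_0\le\bar s,\ \Sigma_0}P_0(B_0\in\mathcal C)\ge1-\alpha.$$
Let $\operatorname{diam}^2\mathcal C$ be the supremum of $n\|(B-B')\Sigma_0^{-1/2}\|_F^2$ over members $B,B'$ of $\mathcal C$ with at most $\bar s$ nonzero rows.

**Theorem 4.** *Let $p\ge n$, $2\le2s\le\bar s\le p^{1/3}$ and $q+\bar s\log p\prec n$. Every $\bar s$-honest set satisfies the following, with $c,C$ depending only on $\alpha$.*

*(a) For every sequence $(B_0,\Sigma_0)$ with $s_0\le s$,*
$$\liminf P_0(\operatorname{diam}^2\mathcal C\ge c\,\bar s\eta)\ge1-2\alpha.$$

*(b) For some sequence with $s_0\le s$ and $\sum_j\mu_j\le Csq$,*
$$\liminf P_0(\operatorname{diam}^2\mathcal C\ge c\,sq)\ge1-2\alpha.$$

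**Corollary 1.** *Suppose also that $sq\log n\prec n$. Consider the worst case over parameters with $s_0\le s$ and $\max_j\mu_j\le n^2$. The smallest order of $\operatorname{diam}^2\mathcal C$ that an $\bar s$-honest set can attain is*
$$s(q+\log p)+\bar s\big(\sqrt{q\log p}+\log p\big).$$
*It is attained by $\mathcal C(\bar s)$ under the horseshoe prior, with $\tau=p^{-A}$, $A$ large, and a suitable $\bar p$. In particular, the order $s(q+\log p)$ is attainable if and only if*
$$\bar s\lesssim s\sqrt{1+q/\log p}.$$

**Remark 3.1.** The regime $q\lesssim\log p$ studied by Zhang and Ghosh is thus exactly the one in which honest sets cannot adapt by more than a constant factor. At the other end, suppose $q\gtrsim\bar s^2\log p$ and $\bar sq\log n\prec n$. For polynomially bounded signals, one posterior ellipsoid then adapts to every sparsity from $1$ to $\bar s$.

## 4. Conclusion and Future Work

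Under the stated conditions, a shrinkage posterior with unknown covariance yields honest confidence sets of optimal diameter. With many responses these sets adapt over an unbounded range of sparsity levels. When the margin is negligible and the design is nearly orthogonal, the usual credible radius is correct to first order.

Some questions remain. Coverage holds for a broad class of global parameters, but optimal size is proved only for small ones. The constant in the margin is not explicit, and the check requires a value of $\bar p$. Theorem 3(b) identifies the radius to first order and does not give coverage exactly $1-\alpha$. Finally, the proofs use the invariance of the Jeffreys prior and do not cover a proper inverse Wishart prior.

## References

- Bai, R. and Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. *J. Multivariate Anal.* 167.
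- Belitser, E. and Ghosal, S. (2020). Empirical Bayes oracle uncertainty quantification for regression. *Ann. Statist.* 48.
- Bellec, P. C. and Romon, G. (2021). Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828.
- Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.
- Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.
- Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *J. Multivariate Anal.* 33.
- Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*.
- Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Leamer, E. E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. *J. Roy. Statist. Soc. B* 38.
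- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.
- Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* 26.
- Shen, Y. and Deshpande, S. K. (2022). Posterior contraction and uncertainty quantification for the multivariate spike-and-slab LASSO. arXiv:2209.04389.
- Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.
- Tan, K., Romon, G. and Bellec, P. C. (2022). Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256.
- Tipping, M. E. and Faul, A. C. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. *AISTATS*.
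- van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. *Bayesian Anal.* 12.
- Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45.
- Zhang, R. and Ghosh, M. (2019). Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.

## Appendix

Throughout, $n$ is large. Lemmas 1–5 are stated and proved at the end.

### Normalization

Put $W=\varepsilon^T\varepsilon/n$ and $E=\varepsilon W^{-1/2}$. Then $E$ is uniform on $\{E^TE=nI\}$ and independent of $W$. Since $q\prec n$, we may condition on $W$ and assume $\|W-I\|=o(1)$.

Replace $Y$ by $Y\Sigma_0^{-1/2}W^{-1/2}$. This changes neither the posterior of $(\tau,\xi)$ nor $\hat d$, $V$ and $\mathrm{Err}$. Except in the proofs for Section 3, write $X$ for $X/\sqrt n$, with columns $x_j$. Then
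$$Y=\Theta+E,\qquad\Theta=X\theta,\qquad\|\theta_j\|^2=(1+o(1))\mu_j .$$

Put $g_j=n\tau\xi_j$ and $G=\operatorname{diag}(g)$, so that $M=I+XGX^T$. Let $M_{-S}$ be $M$ with $g_j=0$ for $j\in S$. Setting weights to zero cannot increase $d$.

Put $\Omega=nK^{-1}$ and $\langle N,N'\rangle_\Omega=\operatorname{tr}(N\Omega N'^T)$, with norm $\|\cdot\|_\Omega$. Define the residual, the bias and the error by
$$\hat E=M^{-1}Y,\qquad v=M^{-1}\Theta,\qquad\Delta=HY-\Theta=HE-v=E-\hat E .$$
For a set $J$ of predictors, put
$$b=\|M^{-1/2}\Theta\|_\Omega^2,\qquad\beta^2=b+\bar qd,\qquad\rho_J=\delta\beta^2+(|J|+d)\eta+\sqrt{b(1+|J|+d)\log p}.$$
Note that $\|v\|_\Omega^2\le b$ and $\sqrt{\bar q\log p}\le\eta\le2\bar q$.

For one coordinate, put
$$a_j^0=x_j^TM_{-j}^{-1}x_j,\quad a_j=x_j^TM^{-1}x_j,\quad h_j=g_ja_j,\quad y_j=\log(1+g_ja_j^0),\quad U_j=\frac{\|x_j^T\hat E\|_\Omega^2}{a_j}.$$
We have $\sum_jh_j=d$. The Sherman–Morrison formula gives $M^{-1}x_j=(1-h_j)M_{-j}^{-1}x_j$ and
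$$1-h_j=e^{-y_j},\qquad a_j=(1-h_j)a_j^0,\qquad\|M^{-1}x_j\|^2\le a_j(1-h_j).\tag{6}$$

As in Tipping and Faul (2003), we examine the marginal likelihood one weight at a time. Fix the other weights and write $y=y_j$. By the determinant lemma, there is $\varrho\in[0,1]$ such that the log likelihood ratio against $g_j=0$ and the statistic $U_j$ are
$$\ell_j=-\frac q2y-\frac n2\log(1-\varrho+\varrho e^{-y}),\qquad U_j=\frac{n\varrho e^{-y}}{1-\varrho+\varrho e^{-y}}.$$
Hence $U_j$ is nonincreasing in $y$, $e^yU_j$ is nondecreasing, and
$$2\ell_j'=U_j-q,\qquad2\ell_j\le\frac{h_jU_j}{1-h_j}-qy_j.\tag{7}$$

By (3) and the definition of $\hat B$,
$$V=\min_{\theta'}\mathbb E_*\big(qd+\|HY-X\theta'\|_\Omega^2\big),\qquad V+\mathrm{Err}^2=\mathbb E_*\big(qd+\|\Delta\|_\Omega^2\big).\tag{8}$$

In the proofs of Theorems 1–3 we work on the event of Lemma 3. There $\Omega\preceq2I$ on $\mathcal D$. Also $\|\hat E\|_\Omega^2\le nq$, because $\hat E^T\hat E\preceq K$. So $\|\Delta\|_\Omega\le3p$ on $\mathcal D$, and a set of posterior probability $O(p^{-5})$ contributes $O(p^{-3})$ to the last expectation in (8).

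### Proof of Theorem 1

Call $g\in\mathcal D$ *balanced* if $\max_jU_j\le q+C_1\eta$, with $C_1$ from Lemma 4. We show that every balanced $g$ satisfies
$$\|\Delta\|_\Omega\le\sqrt{\kappa_nqd}+C\sqrt{\mathcal H},\qquad\beta^2\le C(\bar qd+\mathcal H).\tag{9}$$

**Part I: Weak rows.** Let $S=\{j:\mu_j>\eta\}$. Then $|S|\eta\le\mathcal H$ and $\|X_{S^c}\theta_{S^c}\|_F^2\le C\mathcal H$.

If $S$ is empty, then $b\le C\mathcal H$. Lemma 3(i)–(ii) gives $\|HE\|_\Omega^2\le(1+C\delta)(q+C\eta)d$. So (9) holds on all of $\mathcal D$.

**Part II: Bounding the bias.** Let $S$ be nonempty, so that $\eta\le\mathcal H$, and let $g$ be balanced. Since $M^{-1}-M^{-2}=H-H^2=M^{-1}XGX^TM^{-1}$,
$$\|(H-H^2)^{1/2}Y\|_\Omega^2=\sum_jh_jU_j\le C\bar qd.$$
By Lemma 3(i), the same bound holds with $E$ in place of $Y$. It therefore holds with $\Theta$, and
$$b\le\|v\|_\Omega^2+C\bar qd.\tag{10}$$

Next,
$$\|X_S^T\hat E\|_\Omega^2=\sum_{j\in S}a_jU_j\le q\operatorname{tr}(X_S^TM^{-1}X_S)+C\mathcal H.$$
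Comparing this with (22) for $J=S$ gives
$$\|X_S^Tv\|_\Omega^2\le\lambda_1q\operatorname{tr}(H-H^2)+C(\mathcal H+\rho_S).$$
The matrix $v$ is within $C\sqrt{\mathcal H}$ of $M^{-1}X_S\theta_S$ in $\|\cdot\|_\Omega$. Applying the last inequality of Lemma 2 to the latter matrix, we get
$$\|v\|_\Omega\le\sqrt{\kappa q\operatorname{tr}(H-H^2)+C\rho_S}+C\sqrt{\mathcal H}.\tag{11}$$

By (10) and (11), $\beta^2\le C(\bar qd+\mathcal H+\rho_S)$. For any $\epsilon\in(0,1)$ we also have $\rho_S\le(\delta+\epsilon)\beta^2+C(\bar qd+\mathcal H)/\epsilon$. Taking $\epsilon$ small proves the second bound in (9).

Substituting that bound in the definition of $\rho_S$, and using $\sqrt{\bar q\log p}\le\eta$, gives
$$\rho_S\le C(\delta qd+\eta d+\mathcal H).$$
Now (21), (11) and $\kappa\ge1$ give $\|\Delta\|_\Omega\le\sqrt{\kappa qd+C\rho_S}+C\sqrt{\mathcal H}$. This proves (9).

**Part III: Averaging.** By (8), $\mathrm{Err}^2\le\mathbb E_*\|\Delta\|_\Omega^2$. If the check is passed, Lemma 4(a) shows that unbalanced draws have probability at most $2p^{-5}$ given $\mathcal D$. They matter only when $S$ is nonempty, and then their contribution $O(p^{-3})$ is below $\mathcal H$. Minkowski's inequality and (9) give (4).

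Lemma 4 holds for each value of $\tau$, and the event of Lemma 3 does not involve the prior. So $\tau$ may depend on the data. ∎

### Proof of Theorem 2

In both parts $m/p\to0$, so $n\bar\tau\le1$ and Lemma 5 applies.

For (a), note that $d\le\sum_j\lambda_1g_j/(1+\lambda_1g_j)$. Under the prior and given $\tau$, the terms are independent, lie in $[0,1]$, and have total mean at most $Cm$. So the prior probability of $\mathcal D^c$ is at most $\exp(Cm-\bar p/8)$. Apply Lemma 5 with $\epsilon=1/2$.

For (b), write $u_0=2u$ with $u\ge12$ to be chosen. In this proof, $C,C_2,C_3,C_4$ depend only on $\lambda_0,\lambda_1$, while $C'$ may also depend on $A$ and $\pi$. Put $\mathcal R'=\mathcal R+p^{-3}$.

**Part I: Typical draws.** Call $j$ *active* if $g_j>p^{-5}$. By Markov's inequality, this has prior probability at most $2p^4m\le p^{-1-u}$ given $\tau$. So the prior probability of more than $\bar p/10$ active indices is at most $p^{-u\bar p/10}$. By Lemma 5, its posterior probability is at most $p^{-5}$, with $P_0$-probability tending to one. Outside this set $d\le\bar p/10+\lambda_1p^{-4}$, so the check is passed.

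Fix $\tau$ and all weights except $g_j$. On the inactive range $\ell_j\ge-1/2$, so the prior integral of $e^{\ell_j}$ is at least $1/4$. The posterior probability that $j$ is active and $2\ell_j<u\log p$ is thus at most $4p^{-1-u/2}$.

Call $g$ *good* if it is balanced, has at most $\bar p/10$ active indices, and every active $j$ satisfies
$$\frac{h_jU_j}{1-h_j}\ge qy_j+u\log p.\tag{12}$$
By (7) and Lemma 4(a), good draws have posterior probability at least $1-6p^{-5}$. Fix one.

**Part II: The bias.** Let $S=\{j:\mu_j>\bar q\}$. Then $|S|\bar q\le\mathcal R$ and $\|X_{S^c}\theta_{S^c}\|_F^2\le C\mathcal R$. In the notation of Lemma 2,
$$X_S^T\hat E=\Lambda\big\{\theta_S+\Lambda_0^{-1}X_S^TM_{-S}^{-1}(X_{S^c}\theta_{S^c}+E)\big\}.$$
Since $(1+g_j)a_j\le\lambda_1+1$,
$$\|\Lambda^{-1/2}X_S^T\hat E\|_\Omega^2\le C\sum_{j\in S}(1+g_j)a_jU_j\le C'\mathcal R.$$
Lemma 3(i), applied to $M_{-S}$, gives $\|X_S^TM_{-S}^{-1}E\|_F^2\le C(\mathcal R+d\eta)$. These bounds control $\|\Lambda^{1/2}\theta_S\|_\Omega=\|M^{-1/2}X_S\theta_S\|_\Omega$, and hence
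$$b\le C'\mathcal R+Cd\eta.\tag{13}$$

**Part III: Large weights.** Let $y_*\ge1$ be a constant. Split the active indices outside $S$ into $J_1$, where $y_j\le y_*$, and $J_2$, where $y_j>y_*$. Put $d_1=\sum_{J_1}h_j$.

Let $\hat\theta=GX^T\hat E$, so that $X\hat\theta=HY$. Let $F$ be the union of $S_0$ and the active set. Then $|F|\le\bar p$ and $\|X_{F^c}\hat\theta_{F^c}\|_\Omega\le Cp^{-3}$. Assumption 2 and (12) give
$$\|(\hat\theta-\theta)_F\|_\Omega\le C(\beta+p^{-3}),\qquad\|\hat\theta_j\|_\Omega^2=\frac{h_j}{a_j^0}\cdot\frac{h_jU_j}{1-h_j}\ge\frac{qy_j+u\log p}{2\lambda_1}\ \text{ if }y_j\ge1.\tag{14}$$
Since $\|\theta_{J_2}\|_\Omega^2\le C\mathcal R$, (13) and (14) yield
$$|J_2|\min(y_*,u)\,\bar q\le C'\mathcal R'+C_2\bar qd.$$
Choose $y_*=\max(1,2C_2)$ and require $u\ge y_*$. Because $d\le d_1+|J_2|+|S|+\lambda_1p^{-4}$, we obtain
$$\bar qd\le2\bar qd_1+C'\mathcal R'.\tag{15}$$

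**Part IV: Moderate weights.** Let $j$ be active with $y_j\le y_*$. By (6), (12) and $y_j\ge h_j+h_j^2/2$,
$$a_jU_j-q\|M^{-1}x_j\|^2\ge a_j(1-h_j)\Big(\frac{qh_j}2+\frac{u\log p}{h_j}\Big)\ge c\,(qh_j+\sqrt u\,\eta).$$
The last step uses $a_j(1-h_j)\ge\lambda_0e^{-2y_*}/2$, which follows from Lemma 2. Sum over any set $J$ of such indices and apply (22):
$$q\sum_{j\in J}h_j+\sqrt u\,\eta|J|\le C_3\big(\|X_J^Tv\|_\Omega^2+\rho_J\big).\tag{16}$$

Take $J=J_1$, if it is nonempty. By (13), (15) and $d_1\le|J_1|$, the right side is at most $C'\mathcal R'+C_4\eta|J_1|+C\delta qd_1$. Fix $u$ with $\sqrt u\ge2\max(C_3,C_4)$. Then $qd_1+\eta|J_1|\le C'\mathcal R'$. With (13) and (15), every good draw satisfies
$$\beta^2\le C'\mathcal R',\qquad\eta\cdot\#\{j\text{ active}\}\le C'\mathcal R'.\tag{17}$$

By Lemma 3(ii), good draws have $\|\Delta\|_\Omega^2\le C'\mathcal R'$ and $\|\Omega-I\|_F^2\le C'\mathcal R'/n$. The latter tends to zero, since $\mathcal R\le\mathcal L\prec n$. Averaging and (8) finish the proof. ∎

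### Proof of Theorem 3

We have $\mathcal H\ge\min(1,\eta/\bar q)\mathcal R$, so $\eta\prec q$. Some $\mu_j$ exceeds $\eta$, so $\eta\le\mathcal H\prec\mathcal R$. Part I of the last proof implies $n\bar\tau\le p^{-5}$. Add the conclusion of Lemma 4(b) to the definition of a good draw. All estimates below are uniform over good draws, for which $\|\Omega-I\|=o(1)$.

**Part I: Proof of (a).** Lemma 2 gives $b\ge c\sum_j\mu_j/(1+g_j)$ and $h_j\ge c\min(g_j,1)$. Hence $\beta^2\ge c\mathcal R$. By (9),
$$qd\ge c\mathcal R,\qquad\|\Delta\|_F^2\le(\kappa+o(1))qd.$$
Averaging gives the bound on $\mathrm{Err}$.

Given a good $g$, (3) shows that $\|\Sigma-I\|\to0$ in posterior probability. Given $\Sigma$, the norm in (18) below is a $\|\Sigma\|^{1/2}$-Lipschitz function of $N$. Since $qd\to\infty$, Gaussian concentration gives, uniformly in the centre $\tilde\Theta$,
$$\|HY+H^{1/2}N\Sigma^{1/2}-\tilde\Theta\|_F^2=(1+o_P(1))\big(\|HY-\tilde\Theta\|_F^2+qd\big).\tag{18}$$

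A ball of posterior probability at least $1-\alpha$ has conditional probability at least $(1-\alpha)/2$ for some good $g$. If $\tilde\Theta$ is the fitted mean at its centre, then $\tilde r^2\ge(1-o(1))(\|HY-\tilde\Theta\|_F^2+qd)$. By the Cauchy–Schwarz inequality,
$$\|\Theta-\tilde\Theta\|_F\le\|HY-\tilde\Theta\|_F+\|\Delta\|_F\le(1+o(1))\sqrt{1+\kappa}\;\tilde r.$$
Since $\|\hat\Omega-I\|=o(1)$, this proves (a).

**Part II: Nearly orthogonal designs.** Let $\lambda_0,\lambda_1\to1$. The constants $C$ above can be taken to be those for a fixed pair of eigenvalue bounds.

Put $\chi_j=g_j/(1+g_j)$, $\chi=\operatorname{diag}(\chi_j)$ and $\chi_j^*=\mu_j/(q+\mu_j)$. Lemma 2 gives $h_j=(1+o(1))\chi_j$ and $a_j=(1+o(1))(1-\chi_j)$. By (17),
$$\sum_j\{q\chi_j+(1-\chi_j)\mu_j\}\le C\mathcal R.$$

Let $F$ contain $S_0$ and the active indices, with $|F|\le\bar p$, and put $Q=X_F^TX_F=I+o(1)$. Deleting the weights outside $F$ changes $H$ by $O(p^{-4})$ and $v$ by $O(p^{-4})\|v\|_F$, in Frobenius norm. After deletion,
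$$H=X_F(G_F^{-1}+Q)^{-1}X_F^T,\qquad v=X_FQ^{-1}(Q^{-1}+G_F)^{-1}\theta_F.$$
The two middle inverses have the forms $\chi_F^{1/2}(I+o(1))\chi_F^{1/2}$ and $(I-\chi_F)^{1/2}(I+o(1))(I-\chi_F)^{1/2}$. Therefore
$$q\|H-X_F\chi_FX_F^T\|_F^2=o(\mathcal R),\qquad\|v-X(I-\chi)\theta\|_F^2=o(\mathcal R).\tag{19}$$
With (21), this gives
$$\|\Delta\|_F^2=\sum_j\{q\chi_j^2+(1-\chi_j)^2\mu_j\}+o(\mathcal R)=\mathcal R_*+\sum_j(q+\mu_j)(\chi_j-\chi_j^*)^2+o(\mathcal R).\tag{20}$$

For any set $J$ of active indices, (17) and (19) also give
$$\rho_J=|J|\eta+o(\mathcal R),\qquad\|X_J^Tv\|_\Omega^2=\sum_{j\in J}(1-\chi_j)^2\mu_j+o(\mathcal R).$$
Apply (16) to the active indices with $y_j\le y_*$ and $\mu_j\le\eta$. Their total signal is at most $\mathcal H$, so their number is $o(\mathcal R/\eta)$. There are at most $2d+\mathcal H/\eta$ other active indices. So the total number of active indices is $o(\mathcal R/\eta)$.

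**Part III: The degrees of freedom.** We claim that $q\sum_j(\chi_j-\chi_j^*)_+=o(\mathcal R)$. Inactive indices contribute at most $p^{-3}$. Fix a large constant $L$, and take $t=C_1\eta/q$ as in Lemma 4(b). The active indices fall into three groups.

*Indices with $y_j<3t$.* Each contributes $O(\eta)$, so together they contribute $o(\mathcal R)$.

*Indices with $3t\le y_j\le L$.* Let $J$ consist of those with $\chi_j>\chi_j^*$. Lemma 4(b) gives $\sum_Ja_jU_j\ge q\sum_Ja_j-o(\mathcal R)$. By (22) and (6), $q\sum_Ja_jh_j\le\sum_J(1-\chi_j)^2\mu_j+o(\mathcal R)$. Equivalently,
$$\sum_{j\in J}(1-\chi_j)(q+\mu_j)(\chi_j-\chi_j^*)=o(\mathcal R).$$
Since $1-\chi_j\ge e^{-L}/2$, this group contributes $o(\mathcal R)$.

*Indices with $y_j>L$.* There are at most $2d$ of them. Each with $\mu_j\ge qL/20$ contributes at most $20q/L$. For each of the others, the second bound in (14) gives $\|\hat\theta_j-\theta_j\|^2\ge cqL$. By the first bound in (14), their number is at most $C\mathcal R/(qL)$. This group contributes at most $C\mathcal R/L$.

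As $L$ is arbitrary, the claim follows. Hence $qd\le\mathcal R_*+o(\mathcal R)$.

**Part IV: Conclusion.** Part I gives $\|\Delta\|_F^2\le qd+o(\mathcal R)$. Together with (20) and Part III, this shows that $qd$ and $\|\Delta\|_F^2$ both equal $\mathcal R_*+o(\mathcal R)$. It also shows that the last sum in (20) is $o(\mathcal R)$.

For two good draws, use (19) with a common $F$, and Lemma 3(i):
$$\|(H-H')Y\|_F^2\le2q\|H-H'\|_F^2+2\|v-v'\|_F^2+o(\mathcal R)\le C\sum_j(q+\mu_j)(\chi_j-\chi_j')^2+o(\mathcal R)=o(\mathcal R).$$
Taking $X\theta'=H'Y$ in (8) gives $V=\mathcal R_*+o(\mathcal R)$, and then $\mathrm{Err}^2=\mathcal R_*+o(\mathcal R)$. It also shows that the fitted mean of $\hat B$ is within $o(\sqrt{\mathcal R})$ of $HY$ for one good draw, hence for all. Now (18) gives $\hat r_\alpha^2=\mathcal R_*+o(\mathcal R)$. Finally, $\mathcal R_*\asymp\mathcal R$. ∎

### Proof of Theorem 4

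**Part I: Proof of (a).** We offset extra signal by a smaller error covariance, as is done for one response by Ingster, Tsybakov and Verzelen (2010).

Let $k=\lfloor\bar s/2\rfloor$ and $t=\eta/(16q)$. Let $D$ be a $p\times q$ matrix supported on $k$ uniformly chosen rows. On these rows it equals $\sqrt{t/n}$ times a matrix of independent random signs. Condition the sign matrix to have squared spectral norm at most $C(k+q)$. For a suitable absolute $C$, this event has probability at least $1/2$. Then
$$n\|D\|_F^2=\frac{k\eta}{16},\qquad\eta\|D\|^2\le\frac{C\eta^2(1+k/q)}n\le C\log p\,\frac{q+k\log p}n=o(\log p).$$
In particular $\|D\|\to0$.

Consider the alternative
$$B=B_0+D\Sigma_0^{1/2},\qquad\Sigma=\Sigma_0^{1/2}(I-D^TD)\Sigma_0^{1/2}.$$
It has at most $\bar s$ nonzero rows. Under it, the rows of $X$ and of $(Y-XB_0)\Sigma_0^{-1/2}$ are standard normal with cross-covariance $D$.

Let $L_D$ be the likelihood ratio against $P_0$. For two independent draws $D,D'$ with $i$ common rows, Gaussian integration gives
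$$\mathbb E_0L_DL_{D'}=|I-D^TD'|^{-n}\le\exp\{n\operatorname{tr}(D^TD')+n\|D^TD'\|_F^2\}.$$
The second term in the exponent is at most $i\eta\|D\|^2=o(i\log p)$. For unconditioned signs, the exponential of the first term has mean $(\cosh t)^{qi}$. Also
$$q\log\cosh t\le\min(qt,qt^2/2)\le\tfrac18\log p.$$

The expectation equals one when $i=0$. Conditioning costs a factor of at most $4$, and $i$ common rows occur with probability at most $(k^2/p)^i$. So the chi-square divergence of the mixture from $P_0$ is at most
$$4\sum_{i\ge1}(p^{1/4}k^2/p)^i\to0.$$

Under the mixture, $\mathcal C$ contains one of the alternatives with probability at least $1-\alpha-o(1)$. The same is therefore true under $P_0$. With $P_0$-probability at least $1-2\alpha-o(1)$, it contains both $B_0$ and an alternative. Then $\operatorname{diam}^2\mathcal C\ge k\eta/16$.

**Part II: Proof of (b).** Take $\Sigma_0=I$. Let the first $s$ rows of $\sqrt nB_0$ have independent standard normal entries, and let the other rows be zero. With probability tending to one, the conditional law of these $sq$ entries given the data is normal with covariance at least $I/3$.

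By Anderson's inequality, a set of squared diameter below $csq$ has conditional probability at most $P(\chi^2_{sq}\le3csq)\le\sqrt{3ec}$. So the average over $B_0$ of $P_0(\operatorname{diam}^2\mathcal C<csq)$ is at most $\alpha+\sqrt{3ec}+o(1)$. The event $\sum_j\mu_j\le Csq$ has probability at least $1-1/C$. Take $c$ small and $C$ large. ∎

### Proof of Corollary 1

Theorem 4 gives the lower bound $sq+\bar s\eta\asymp s\bar q+\bar s\eta$.

For the upper bound, choose $\bar p$ with $sq\log n+\bar s\log p\prec\bar p\log p\prec n$. Assumption 2 holds with probability tending to one, so $\mathcal C(\bar s)$ is honest by Theorem 1. Theorem 2(b) applies on the stated class, and the squared radius is $O(s\bar q+\bar s\eta)$. Two members with at most $\bar s$ nonzero rows differ in at most $\bar p$ rows. Assumption 2 and the consistency of $\hat\Omega$ then give the same bound for $\operatorname{diam}^2$. Finally, $\bar q/\eta\asymp\sqrt{1+q/\log p}$. ∎

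### Lemmas

**Lemma 1.** *For any vectors $x_j$ and weights $g_j\ge0$, put $M=I+\sum_jg_jx_jx_j^T$ and $H=I-M^{-1}$. Draw a subset $T$ with probability $|X_T^TX_T|\prod_{j\in T}g_j/|M|$, and let $P_T$ project onto the span of $X_T$. Then $\mathbb E_TP_T=H$. The size of $T$ has mean $\operatorname{tr}H$ and variance at most $\operatorname{tr}H$.*

*Proof.* The probabilities sum to one by the expansion of $|M|$ in principal minors. Apply the same expansion with one more vector $x$, of weight one:
$$|M|\,x^TM^{-1}x=|M+xx^T|-|M|=|M|\,\mathbb E_T\|(I-P_T)x\|^2.$$
This proves the first claim. Multiplying all weights by $z$ gives $\mathbb E_Tz^{|T|}=|I-H+zH|$. So $|T|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $H$. ∎

**Lemma 2.** *Let $g\in\mathcal D$ and $|S|\le\bar p/2$. Put $\Lambda_0=X_S^TM_{-S}^{-1}X_S$ and $\Lambda=X_S^TM^{-1}X_S$. Then*
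$$\lambda_0(1-1/\bar p)I\preceq\Lambda_0\preceq\lambda_1I,\qquad\Lambda=(\Lambda_0^{-1}+G_S)^{-1},\qquad M^{-1}X_S=M_{-S}^{-1}X_S\Lambda_0^{-1}\Lambda.$$
*In particular, $\Lambda$ lies between constant multiples of $(I+G_S)^{-1}$. Every $w$ in the column space of $M^{-1}X_S$ satisfies $\lambda_0(1-1/\bar p)\|w\|^2\le\|X_S^Tw\|^2$.*

*Proof.* Apply Lemma 1 to $M_{-S}$. The set $T$ is disjoint from $S$. By Chebyshev's inequality, $|T|\le\bar p/2$ with probability at least $1-1/\bar p$. In that case $X_S^T(I-P_T)X_S\succeq\lambda_0I$ by Assumption 2. This gives the lower bound on $\Lambda_0$, and the upper bound follows from $M_{-S}\succeq I$.

The two identities follow from Woodbury's formula. They give $w=M_{-S}^{-1}X_S\Lambda_0^{-1}X_S^Tw$. Since $M_{-S}^{-2}\preceq M_{-S}^{-1}$, we get $\|w\|^2\le w^TX_S\Lambda_0^{-1}X_S^Tw$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, with probability tending to one uniformly, the following hold for all $g,g'\in\mathcal D$ and all $J$ with $|J|\le\bar p$. Here $\Gamma=X_JX_J^T$, and constants depend only on $\lambda_0,\lambda_1$.*

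*(i) The quantity $|\operatorname{tr}(E^TNE)-q\operatorname{tr}N|$ is at most $Cd\eta$ for $N=H$, at most $C(d+d')\eta$ for $N=HH'$, and at most $C(|J|+d)\eta$ for $N\in\{\Gamma,\Gamma H,H\Gamma H\}$.*

*(ii) $\Omega\preceq(1+C\delta)I$, $\ \|\Omega-I\|_F\le C\beta/\sqrt n$, and $\|\Delta\|_\Omega\le C\beta$.*

*(iii) We have*
$$\|\Delta\|_\Omega^2=q\operatorname{tr}H^2+\|v\|_\Omega^2+O(\rho_\emptyset),\tag{21}$$
$$\|X_J^T\hat E\|_\Omega^2=q\|M^{-1}X_J\|_F^2+\|X_J^Tv\|_\Omega^2+O(\rho_J).\tag{22}$$

*Proof.* **Step 1: The event.** We use concentration of Haar measure on $SO(n)$ (Meckes, 2019, Chapter 5). It implies that if $f$ is 1-Lipschitz in Frobenius norm on $\{E^TE=nI\}$, then $P(|f-\mathbb Ef|>C\sqrt x)\le2e^{-x}$.

For $x\ge1$, each of the following therefore holds with probability at least $1-4e^{-x}$.

- If $N$ has bounded spectral norm and rank at most $k$, then $|\operatorname{tr}(E^TNE)-q\operatorname{tr}N|\le C(\sqrt{qkx}+x)$. To see this, symmetrize $N$, split it into positive and negative parts $N_\pm$, and take $f=\|N_\pm^{1/2}E\|_F$. Its mean square is $q\operatorname{tr}N_\pm$.
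- $\|P_TE\|^2\le C(q+|T|+x)$. This follows by applying concentration to linear functionals on $1/4$-nets of the two unit spheres.
- An odd $L$-Lipschitz function of $E$ is at most $CL\sqrt x$ in absolute value.

Apply the first bound to $P_T$, $P_TP_{T'}$, $\Gamma$, $\Gamma P_T$ and $P_T\Gamma P_{T'}$. Apply the second to every $T$. Apply the third to
$$\operatorname{tr}\{Z^T(I-P_T)\Theta Q_O\},\qquad Z\in\{P_{T'}E,\ \Gamma P_{T'}E,\ (I-EE^T/n)\Gamma E\}.$$
Here $O\subset S_0$, and $Q_O$ projects $\mathbb R^q$ onto the orthogonal complement of the rows $\theta_j$, $j\in O$. Because $\|E\|=\sqrt n$, these functions have Lipschitz constant $C\|(I-P_T)\Theta Q_O\|_F$.

In each case take $x=3\max(k,1)\log p$, where $k$ is the total size of the sets involved. There are at most $(4p)^k$ choices of sets with that total size. So all the bounds hold together with probability tending to one. Averaging over independent sets from Lemma 1 proves (i).

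**Step 2: The metric.** Averaging also gives
$$\|H^{1/2}E\|+\|X_J^TE\|\le C\delta\sqrt n,\qquad\|H^{1/2}E\|_F^2\le C\bar qd.$$
Since $E^Tv=\mathbb E_T\{E^TP_{T\cup S_0}(I-P_T)\Theta\}$, the Cauchy–Schwarz inequality gives, for every matrix $N$,
$$\|E^TvN\|_F\le C\delta\sqrt n\,\|M^{-1/2}\Theta N\|_F.$$
Now
$$K=nI+\Theta^TM^{-1}\Theta+(E^Tv+v^TE-E^THE).$$
So $K$ lies between $(1\mp C\delta)(nI+\Theta^TM^{-1}\Theta)$. This proves the first and third claims of (ii).

Multiply the formula for $K/n$ by $\Omega^{1/2}$ on both sides. The matrix $\Omega^{1/2}\Theta^TM^{-1}\Theta\Omega^{1/2}/n$ has norm at most $2$ and trace $b/n$, so its Frobenius norm is at most $\sqrt{2b/n}$. The terms in parentheses contribute $O(\delta\beta/\sqrt n)$. This proves the second claim.

**Step 3: Quadratic terms.** For $N\in\{H^2,\Gamma H,H\Gamma H\}$, Step 2 gives $\|E^TNE\|_F\le C\delta\beta\sqrt n$. By (i) and (ii),
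$$\operatorname{tr}(E^TNE\,\Omega)=q\operatorname{tr}N+O(\rho_J).$$

**Step 4: Cross terms.** Put $P=EE^T/n$. We show that $\langle Z,v\rangle_\Omega=O(\rho_J)$ for $Z\in\{HE,\ \Gamma HE,\ (I-P)\Gamma E\}$. Each such $Z$ has $\|Z\|\le C\delta\sqrt n$. Define
$$\Omega_1=\{I+\theta^T(I+G)^{-1}\theta/n\}^{-1}.$$
By Lemma 2 with $S=S_0$, the matrices $\theta^T(I+G)^{-1}\theta$ and $\Theta^TM^{-1}\Theta$ are within constant multiples of each other. So are $\Omega_1$ and $\Omega$. Write
$$\Omega-\Omega_1=\Omega^{1/2}\big[\Omega-I+\Omega^{1/2}\theta^T(I+G)^{-1}\theta\,\Omega^{1/2}/n\big]\,\Omega^{-1/2}\Omega_1.$$
By Step 2, the bracket has Frobenius norm $O(\beta/\sqrt n)$. Also $\|\Omega^{-1/2}\Omega_1\|\le C$. Hence replacing $\Omega$ by $\Omega_1$ changes $\langle Z,v\rangle_\Omega$ by $O(\delta\beta^2)$.

Apply Lemma 1 to the vectors $\theta_j^T$ with weights $1/\{n(1+g_j)\}$. This gives $\Omega_1=\mathbb E_OQ_O$, with $\mathbb E_O|O|=\operatorname{tr}(I-\Omega_1)\le Cb/n$. So $\operatorname{tr}(Z^Tv\,\Omega_1)$ is an average of the odd functions in Step 1. Moreover,
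$$\mathbb E_{T,O}\|(I-P_T)\Theta Q_O\|_F^2=\operatorname{tr}(\Theta^TM^{-1}\Theta\,\Omega_1)\le Cb.$$
By the Cauchy–Schwarz inequality, the average is at most $C\sqrt{b(1+|J|+d+b/n)\log p}\le C\rho_J$ in absolute value.

Expanding $\Delta=HE-v$ and taking $J=\emptyset$ in Steps 3 and 4 proves (21).

**Step 5: The residual.** Put $\Delta_\perp=(I-P)\Delta$. Then $\hat E=P\hat E-\Delta_\perp$ and $P\hat E=E-P\Delta$. Expanding the square gives
$$\|X_J^T\hat E\|_\Omega^2=\|X_J^TP\hat E\|_\Omega^2-2\langle(I-P)\Gamma E,\Delta\rangle_\Omega+\|X_J^T\Delta\|_\Omega^2-\|X_J^TP\Delta\|_\Omega^2.$$
Since $\|P\Gamma P\|\le C\delta^2$, the last term is $O(\delta^2\beta^2)$.

For the first term, note that $\hat EK^{-1}\hat E^T\preceq I$. Therefore
$$0\le\|X_J^TE\|_F^2-\|X_J^TP\hat E\|_\Omega^2=n\operatorname{tr}\{\Gamma P(I-\hat EK^{-1}\hat E^T)P\}\le C\delta^2\big(nq-\|P\hat E\|_\Omega^2\big).$$
Using $\operatorname{tr}(K\Omega)=nq$, the last factor equals $\|(H-H^2)^{1/2}Y\|_\Omega^2+\|\Delta_\perp\|_\Omega^2$, which is $O(\beta^2)$.

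In the two middle terms substitute $\Delta=HE-v$. We have $|\langle P\Gamma E,HE\rangle_\Omega|\le C\delta^2\operatorname{tr}(E^THE)\le C\delta^2\beta^2$. By (i) and Steps 3 and 4,
$$\|X_J^T\hat E\|_\Omega^2=q\operatorname{tr}(\Gamma-2\Gamma H+H\Gamma H)+\|X_J^Tv\|_\Omega^2+O(\rho_J),$$
which is (22). ∎

**Lemma 4.** *Under Assumptions 1–3 there is a constant $C_1$ such that the following hold for every $Y$ with a proper posterior, conditionally on any $\tau\ge p^{-A}$.*

*(a) The posterior probability that $g\in\mathcal D$ and $\max_jU_j>q+C_1\eta$ is at most $p^{-5}$.*

*(b) Suppose $\eta\prec q$ and $n\tau\le p^{-5}$, and put $t=C_1\eta/q$. Outside a set of posterior probability $p^{-5}$, every $g\in\mathcal D$ satisfies $U_j\ge q-2C_1\eta$ for all $j$ with $3t\le y_j\le\log p$.*

*Proof.* Fix $j$ and the other weights. We may assume that $M_{-j}$ has at most $\bar p/8$ degrees of freedom, so $a_j^0\in[\lambda_0/2,\lambda_1]$ by Lemma 2. Then $y=\log(1+\zeta\xi)$, where $\xi=\xi_j$ and $\zeta=n\tau a_j^0\ge p^{-A}$. It suffices to bound each conditional probability by $p^{-6}$.

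(a) Put $w=C_1\eta/2$, $t=\log\{(q+2w)/(q+w)\}\le\log2$ and $\xi_0=t/(4\zeta)$. For $C_1\ge2$,
$$wt\ge w^2/(q+2w)\ge(C_1/6)\log p.$$
If $U_j(y)>q+2w$, then $\ell_j'\ge w/2$ on $[y,y+t]$, because $e^yU_j$ is nondecreasing.

First consider such points with $\xi\ge\xi_0$. The shift $y\mapsto y+t$ sends $\xi$ into $[\xi,10\xi]$ and has Jacobian at least one. It multiplies the likelihood by at least $e^{wt/2}$ and the prior density by at least $10^{-\nu}$. So these points have posterior probability at most $10^\nu e^{-wt/2}$.

If there is such a point with $\xi<\xi_0$, then $\ell_j'\ge w/2$ on $[0,t]$. The range $t/2\le y\le t$ corresponds to an interval of length at least $2\xi_0$ inside $[\xi_0,8\xi_0]$. Its prior mass is at least $c\,\xi_0\pi(\xi_0)$. The likelihood there is at least $e^{wt/8}$ times its value anywhere on $(0,\xi_0)$. Assumption 3 gives
$$\int_0^{\xi_0}\pi\le C\max(1,\xi_0)^{\nu-1}\xi_0\pi(\xi_0).$$
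So $(0,\xi_0)$ has posterior probability at most $Cp^{A\nu}e^{-wt/8}$. Take $C_1$ large.

(b) The exceptional values of $y$, if any, form an interval with left endpoint $y_0\in[3t,\log p]$. For $y\ge y_0-t$ we have $U_j\le e^tq(1-2t)\le q(1-t)$. So on $[y_0-t,y_0-t/2]$, the log likelihood exceeds its supremum over the exceptional interval by at least $qt^2/4\ge(C_1^2/4)\log p$.

This range corresponds to an interval of $\xi$ of length at least one inside $[1,p^{A+1}]$. Its prior mass is at least $\pi(1)p^{-(A+1)\nu}$. Again take $C_1$ large. ∎

**Lemma 5.** *The posterior is proper for almost every $Y$. Suppose Assumptions 1–3 hold, and $\tau$ is a constant or has a hyperprior, with $n\bar\tau\le1$. If a set $\mathcal B$ of values of $(\tau,\xi)$ has prior probability at most $\epsilon'<\epsilon$, then*
$$P_0\{\Pi(\mathcal B\mid Y)>\epsilon\}\le\frac{C(1+\mathcal L+qm)}{\log(\epsilon/\epsilon')}.$$

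*Proof.* Here we use the original Gaussian errors and take $\Sigma_0=I$, by invariance. Let $\mathbb Q_g$ be the law under which the columns of $Y$ are independent $N_n(0,M)$. Let $\mathbb Q$ be its mixture over the prior.

Under $\mathbb Q_g$, the column space of $Y$ has density $|M|^{-q/2}|K|^{-n/2}|Y^TY|^{n/2}$ with respect to the uniform law (Chikuse, 1990). Its prior integral is therefore finite almost everywhere, which gives propriety. Changing a fixed $\tau$ changes the likelihood by a bounded factor, so this also covers data-dependent $\tau$.

The same formula shows that $\Pi(\cdot\mid Y)$ is the conditional law of $(\tau,\xi)$ given the column space under $\mathbb Q$. So the event in the lemma has $\mathbb Q$-probability at most $\epsilon'/\epsilon$. For any event $\mathcal A$,
$$P_0(\mathcal A)\log\{1/\mathbb Q(\mathcal A)\}\le\mathrm{KL}(P_0\,\|\,\mathbb Q)+\log2.$$

It remains to bound the divergence. Hadamard's inequality and $X^TM^{-1}X\preceq G^{-1}$ give
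$$2\,\mathrm{KL}(P_0\,\|\,\mathbb Q_g)\le q\sum_j\log(1+\lambda_1g_j)+\sum_{j\in S_0}\mu_j/g_j.$$
Put $\bar g_j=1+\mu_j/q$. Given $\tau$, restrict the prior to $g_j\in[\bar g_j,2\bar g_j]$ for $j\in S_0$. By Assumption 3, each of these intervals has mass at least $c(n\tau/\bar g_j)^{\nu-1}$. The restriction therefore has prior mass at least $e^{-C\mathcal L}$. Under the restricted prior, the last display has mean at most $C(\mathcal L+qm)$. Convexity of the divergence gives $\mathrm{KL}(P_0\,\|\,\mathbb Q)\le C(\mathcal L+qm)$. ∎
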